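\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mN}{\mathcal N}

\title{Active Neurons Determine Length Distortion\\ in Trained ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At He initialization, a deep ReLU network roughly preserves the expected length of curves. We determine how much of this behavior survives training, with no assumption on the data, loss, or optimizer. Consider a network of width $n$ and depth $L$ whose weights have moved a Frobenius distance $R$ and whose biases are arbitrary. Take any input at which the fractions $p_1,\ldots,p_L$ of active neurons in the layers are bounded below. If $n\gg L^3(1+R^2)$, we prove that outside $O(L^2(1+R^2))$ exceptional directions, the average length distortion is $(1+o(1))\prod_\ell\sqrt{2p_\ell}$. We also bound, at every width and depth, how far training can stretch $k$ directions at once. For wide networks this bound is sharp in $k$, $L$, and $R$. In particular, if each layer moves a bounded distance, only a bounded number of directions can exceed the prediction at a given exponential rate in depth. Finally, we show that the free probability formula for the Jacobian spectrum persists after training, at depths polynomial in the width.
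\end{abstract}

\section{Introduction}

The factor by which a neural network stretches a curve of inputs is a basic measure of its complexity. This \emph{length distortion} was once thought to grow exponentially with depth in ReLU networks \cite{price,raghu}. Hanin, Jeong, and Rolnick \cite{hjr} showed that under He initialization \cite{he} its mean does not grow, and proved a similar bound for volumes. Their stated motivation was to find measures of complexity that remain small during training, and the first question they leave open is what happens to a trained network.

The obstacle is that calculations at initialization rest on independence. After training, the weights of different layers depend on one another, and so do the sets of active neurons. Such dependence can align the layers so that lengths do grow exponentially. We show that this alignment is confined to a number of directions that does not depend on the width. In the remaining directions, distortion can be read off by counting active neurons.

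Write $R$ for the Frobenius distance between the trained and initial weights. We contribute the following:
\begin{enumerate}
\item We find the average length distortion of a trained network outside $O(L^2(1+R^2))$ directions, up to a factor $1+o(1)$ (Thm.~\ref{T:length}).
\item We show that the largest factor by which training can stretch $k$ directions, beyond the scale seen at initialization, is $\exp\Theta\big(L/\sqrt k+(L^2R^2/k)^{1/3}\big)$ for wide networks with $R^2\le kL$ (Thm.~\ref{T:stretch}). The upper bound holds for all widths and depths, and also controls volumes (Thm.~\ref{T:volume}).
\item We prove a two-sided law for the Jacobian spectrum of a trained network, with an error that is polynomial in the depth (Thm.~\ref{T:spectrum}).
\end{enumerate}

We need no model of training because our estimates are uniform. They hold on a single event for the initialization, of probability at least $1-e^{-nL}$, for all weights, biases, and inputs together. The distance $R$ may grow with the width, and every neuron may change its state. The price is that the results concern maps with many input and output dimensions, such as the map from one hidden representation to another. They say nothing useful about a scalar output, which training is meant to control.

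\section{Related Work}

One line of work studies a fixed input or curve at initialization. It includes the results on length cited above, the mean-field analysis of \cite{poole}, and the moment estimates of \cite{hn}. The Jacobian spectrum was computed in \cite{psg} under an assumption of free independence, later justified at fixed depth \cite{pastur,yang}. Recent extensions treat sparse or weakly correlated random weights \cite{dadoun} and long products with random gates \cite{haas}. In both, the gates are independent of the weights. Exterior powers are a standard tool for Gaussian matrix products \cite{newman,hp}, and the generating function that we use for them also appears in \cite{wd}.

A second line seeks uniform estimates. Bounds on the Lipschitz constant in \cite{geuchen,dirksen} cover all inputs, but only the initial weights. Allen-Zhu, Li, and Song \cite{als} cover perturbed weights with polynomial dependence on depth, provided the perturbations have operator norm at most an inverse power of $L$ and few neurons change state. Jekel and Kunnawalkam Elayavalli \cite{jke} prove asymptotic freeness uniformly over families of matrices of small entropy. For fixed $L$ and $R$, a concentration argument of their kind would give a qualitative version of our spectral law. Applied directly, however, it uses a Lipschitz constant that is exponential in $L$.

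A third line examines trained networks. For two-layer networks under gradient descent, Wang et al.~\cite{wang} prove that the bulk spectra of the weight and kernel matrices are unchanged. Experiments show that training magnifies volume near decision boundaries \cite{zv}, makes activations sparse \cite{lazy}, and leads networks to attenuate injected noise \cite{arora}. We know of no earlier law for length distortion or for the Jacobian spectrum that allows arbitrary weight changes of order one at depths polynomial in the width.

\section{Length Distortion After Training}

\subsection{Motivation}

We want to cover distances $R$ at which features are learned. Under the parameterization of \cite{yh}, for example, a bounded number of steps with bounded batch size moves each hidden weight matrix by a Frobenius distance of order one. More generally, along the gradient flow of a nonnegative loss, the Cauchy--Schwarz inequality bounds $R^2$ by the elapsed time multiplied by the initial loss. For comparison, each initial $n\times n$ matrix has squared Frobenius norm about $2n$.

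Two effects must appear in any answer. First, training can change how many neurons are active, which rescales all directions together. Second, it can select particular directions and amplify them in every layer. Our results show that, in the range of parameters they cover, these two effects account for all of the distortion.

\subsection{Definitions}\label{S:def}

Fix widths $n_0,\ldots,n_L$. A network $\mN$ maps $x=h_0\in\R^{n_0}$ to $h_L$, where $h_\ell=\mathrm{ReLU}(W_\ell h_{\ell-1}+b_\ell)$. The initial matrices $W_\ell^0$ have independent centered Gaussian entries of variance $2/n_{\ell-1}$. By a \emph{trained network} we mean any choice of $W_\ell$ and $b_\ell$, which may depend on $W^0$ in any way. We set
\[
R^2=\sum_{\ell=1}^L\norm{W_\ell-W_\ell^0}_F^2 .
\]
Let $D_\ell(x)$ be the diagonal $0/1$ matrix marking the neurons of layer $\ell$ with strictly positive pre-activation. Let $r_\ell$ be its rank and $p_\ell=r_\ell/n_\ell$. Define
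\[
J_x=D_LW_L\cdots D_1W_1,\qquad
a(x)=\Big(\frac{n_L}{n_0}\Big)^{1/2}\prod_{\ell=1}^L\sqrt{2p_\ell},
\]
and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $J_x$.

On the set of inputs with a given activation pattern, $\mN$ agrees with an affine map whose linear part is $J_x$. Lipschitz maps that agree on a set have equal derivatives almost everywhere on it. Hence the image of a smooth curve $\gamma$ has length $\int\norm{J_{\gamma(t)}\gamma'(t)}dt$, and we call $\norm{J_xu}$ the \emph{length distortion} in the unit direction $u$. Likewise, the image of a $d$-dimensional submanifold $M$ has volume at most $\int_M\sigma_1\cdots\sigma_d$.

\subsection{Results}

In this section and the next, all widths equal $n$. We consider inputs at which $p_\ell\ge p$ for every $\ell$, and constants may depend on the fixed number $p>0$. The estimates hold with probability at least $1-e^{-nL}$, simultaneously for all trained networks and all such inputs. General versions are in \S\ref{S:formal}.

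\begin{theorem}[Length distortion: Typical directions]\label{T:length}
Suppose $n\ge CL^3(1+R^2)$. There is a subspace $V_x\subseteq\R^n$ of codimension at most $CL^2(1+R^2)$ such that, for a uniformly random unit vector $u\in V_x$,
\[
\E_u\norm{J_xu}=\bigg[1+O\Big(\frac{L^3(1+R^2)}{n}\Big)^{1/7}\bigg]\prod_{\ell=1}^L\sqrt{2p_\ell}.
\]
\end{theorem}

A trained network with half of its neurons active therefore preserves length in these directions. If its activations are sparser, it contracts them exponentially. This gives a precise connection between the sparsity observed in \cite{lazy} and the kind of noise attenuation observed in \cite{arora}.

The next result describes the exceptional directions. Its natural unit is $\sqrt L\,a(x)$, since the largest singular value of a wide network has order $\sqrt L$ already at initialization \cite{psg}.

\begin{theorem}[Length distortion: Exceptional directions]\label{T:stretch}
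For all $n$, $L$, $R$, and $k$,
\begin{equation}\label{E:stretch}
\sigma_k\le C\sqrt L\,a(x)\exp\bigg[C\bigg(\frac{L}{\sqrt k}+\Big(\frac{L^2R^2}{k}\Big)^{1/3}\bigg)\bigg].
\end{equation}
Conversely, if $R^2\le kL$ and $n$ is large, then with high probability some network within distance $R$ satisfies the reverse inequality, with $C$ replaced by a universal constant $c>0$.
\end{theorem}

The exponent in \eqref{E:stretch} is bounded exactly when $k$ is at least of order $L^2(1+R^2)$. This is therefore the correct order for the number of directions that training can push beyond the initial scale.

The theorem also says how much room is left for exponential growth. For any $\lambda>0$, at most
\[
C\big(\lambda^{-2}+\lambda^{-3}R^2/L\big)
\]
singular values exceed $C\sqrt L\,a(x)e^{\lambda L}$. If each layer moves a bounded distance, this number is independent of both width and depth.

At small depth the exceptional directions contribute little to an average, and none need to be removed.

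\begin{corollary}\label{C:log}
If $L\le c\log n$ and $R^2\le c\log n$, then $\E_u\norm{J_xu}=(1+o(1))\,a(x)$ as $n\to\infty$, for $u$ uniform on the whole unit sphere. At depth $\lceil C\log n\rceil$, with high probability this can be made to fail by changing only the biases.
\end{corollary}

\subsection{Intuitive explanation}

Fix the gates $D_\ell$ and leave the weights random. The logarithm of the $k$-dimensional volume distortion is then a sum of $kL$ independent terms, each of variance about $1/n$. Maximizing over $e^S$ alternatives should gain at most about $\sqrt{SkL/n}$. There are $2^{nL}$ activation patterns, so the choice of pattern gains about $L\sqrt k$. The width has cancelled.

The weights range over a ball of dimension $n^2L$, which is too large for this argument. Suppose, however, that we blur them with Gaussian noise of relative size $\rho$. A shift by $R$ then has an entropy cost of only $S\approx nR^2/\rho^2$, for a gain of $\sqrt{kL}\,R/\rho$. Blurring cannot hide a large volume, because each minor of $J_x$ is affine in each weight and so equals the mean of its blurred version. It does inflate the logarithm of the volume by about $kL\rho^2$. The best choice of $\rho$ makes both terms of order $(kLR)^{2/3}$. Dividing the total gain $L\sqrt k+(kLR)^{2/3}$ among $k$ directions gives \eqref{E:stretch}.

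\section{Further Results}

\subsection{The Jacobian spectrum}

For a matrix $F$, let
\[
\nu(F)=\sum_j\frac{\sigma_j(F)^2}{1+\sigma_j(F)^2}.
\]
Thus $\nu(J_x/t)$ is a smoothed count of the singular values above $t$. For $1\le d\le\min\{n_0,r_1,\ldots,r_L\}$, put
\begin{equation}\label{E:sd}
s_d^2=\frac{n_0-d+1}{d}\prod_{\ell=1}^L\frac{2(r_\ell-d+1)}{n_{\ell-1}}.
\end{equation}

\begin{theorem}[Spectrum after training]\label{T:spectrum}
If $CL^2(1+R^2)\le d\le 0.99\min_\ell r_\ell$, then
\[
\nu(J_x/s_d)=d\,\bigg[1+O\Big(\frac{L^2(1+R^2)}{d}\Big)^{1/6}\bigg].
\]
\end{theorem}

For $d=\alpha n$, formula \eqref{E:sd} becomes $s_d^2\approx\frac{1-\alpha}{\alpha}\prod_\ell2(p_\ell-\alpha)$. The relation $\nu(J_x/s_d)\approx d$ is then the $S$-transform formula of \cite{psg}, evaluated at the trained network's own active fractions. The theorem also applies when $d$ is much smaller than $n$, and we use that range to prove Thm.~\ref{T:length}.

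\subsection{Higher-dimensional volumes}

\begin{theorem}[Volume distortion after training]\label{T:volume}
Let $M$ be a $d$-dimensional submanifold of finite volume on which $p\le p_\ell\le1/2$ for all $\ell$. For all $n$, $L$, and $R$,
\[
\bigg(\frac{\mathrm{vol}_d(\mN(M))}{\mathrm{vol}_d(M)}\bigg)^{1/d}
\le C\sqrt L\exp\bigg[L\bigg(-\frac{d-1}{2n}+\frac{C}{\sqrt d}+C\Big(\frac{R^2}{Ld}\Big)^{1/3}\bigg)\bigg].
\]
\end{theorem}

The first term in the exponent has the same order as the contraction found at initialization in \cite{hjr}. It dominates once $d\ge C\big(n^{2/3}+n^{3/4}(R^2/L)^{1/4}\big)$. In those dimensions, training cannot prevent exponential loss of volume unless it activates more than half of the neurons in some layer. This holds even when the depth far exceeds the width.

\section{Formal Statements}\label{S:formal}

\subsection{Uniform estimates}

We return to general widths. From here on, $c$, $C$, and implied constants are universal unless stated otherwise. We assume all $r_\ell\ge1$, since otherwise $J_x=0$. Put $a=a(x)$ and
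\[
r=\min\{n_0,r_1,\ldots,r_L\},\qquad N=\sum_{\ell=1}^Ln_\ell,\qquad
T=\sum_{\ell=1}^L\frac{n_{\ell-1}}2\norm{W_\ell-W^0_\ell}_F^2 .
\]
For $1\le d\le r$ let
\[
\beta_d=\sum_{\ell=1}^L\frac1{r_\ell-d+1},\qquad \kappa_d=\beta_d(N+LT),
\]
and abbreviate $\beta=\beta_1$, $\kappa=\kappa_1$. Note that $\kappa_d\ge\kappa\ge1$.

\begin{theorem}\label{T:main}
With probability at least $1-e^{-N}$ over $W^0$, the following hold for all weights, all biases, and all inputs $x$.
\begin{enumerate}
\item[(a)] For every $1\le k\le r$,
\[
(\sigma_1\cdots\sigma_k)^{1/k}\le e^3a\sqrt{1+n_0\beta}\,
\exp\bigg[-\frac{\beta(k-1)}4+\Big(\frac{3\beta N}{k}\Big)^{1/2}+3\Big(\frac{\beta LT}{k}\Big)^{1/3}\bigg].
\]
\item[(b)] For every $d\le r$ with $d\ge C\kappa_d$,
\[
|\nu(J_x/s_d)-d|\le Cd\,(\kappa_d/d)^{1/6}.
\]
\item[(c)] Suppose $\eta:=\big(\kappa(\beta+1/n_0)\big)^{1/7}\le c$. Let $V_x$ be the orthogonal complement of the top $\lceil\kappa\rceil$ right singular vectors of $J_x$. For $u$ uniform on the unit sphere of $V_x$,
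\[
\E_u\Big(\frac{\norm{J_xu}}{a}-1\Big)^2\le C\eta^2 .
\]
\end{enumerate}
\end{theorem}

When all widths equal $n$ and $p_\ell\ge p$, we have $N=nL$, $T=nR^2/2$, $\beta\le L/(pn)$, and $\kappa\le L^2(1+R^2)/p$. Part (c) then gives Thm.~\ref{T:length} and part (b) gives Thm.~\ref{T:spectrum}. Part (a) gives \eqref{E:stretch}, and also Thm.~\ref{T:volume}, where $\beta\ge2L/n$.

The proof covers every sequence of gates, whether or not an input realizes it. A linear last layer is therefore included by taking $D_L=I$. The theorem can also be applied to any block of consecutive layers, with no assumption on the other layers.

\subsection{Sharpness}

\begin{theorem}\label{T:sharp}
Fix $L,k\ge1$ and $R\ge0$ with $R^2\le kL$. Let all widths equal an even number $n\to\infty$. With probability tending to $1$, there are weights within Frobenius distance $R$ of $W^0$, and biases, such that at every $x$ in the unit ball we have $p_\ell=1/2+o(1)$ for all $\ell$ and
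\[
\sigma_k\ge c\sqrt L\exp\bigg[c\bigg(\frac L{\sqrt k}+\Big(\frac{L^2R^2}k\Big)^{1/3}\bigg)\bigg].
\]
\end{theorem}

\section{Proof Sketch}

For fixed gates, the matrix $\wedge^kJ$ of $k\times k$ minors is a homogeneous polynomial in the weights, affine in each one. Its moments at initialization are controlled by the chi-squared product formula used in \cite{hjr}. Lemma~\ref{L:transfer} converts such moment bounds into a bound that holds at all weights simultaneously. Its failure probability is small enough for a union bound over gates, and Thm.~\ref{T:main}(a) follows.

Lower bounds need a different idea, since a small change of weights can make a minor vanish. We join the initial and trained weights by a complex line and set
\[
F(\zeta)=s_d^{-1}J\big(W^0+\zeta(W-W^0)\big),\qquad \zeta\in\mathbb C,
\]
keeping the gates of the trained network. The upper bounds on minors extend to complex $\zeta$. Together with a lower bound at the single point $\zeta=0$, they show that $\log\det(I+F^*F)$ is not much larger on the circle $|\zeta|=2$ than at its center. Lemma~\ref{L:schwarz}, a form of the Schwarz lemma, shows that the graph of $F(\zeta)$ can then move only slightly between $\zeta=0$ and $\zeta=1$. This proves (b).

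For (c), we choose $d$ much larger than $\kappa$ but much smaller than $1/(\beta+1/n_0)$. By (a), all but $\lceil\kappa\rceil$ singular values are far below $s_d$. Part (b) then says that their squares sum to about $ds_d^2\approx n_0a^2$.

\section{Conclusion}

Outside a width-independent number of directions, the length distortion of a trained ReLU network is determined by how many neurons are active. We have found the order of that number, the largest stretch that training can produce in those directions, and the law of the remaining spectrum.

Several questions remain. The exceptional subspace depends on the input, and it may contain the tangent directions of the data. Deciding which directions an optimizer selects, and which active fractions it produces, requires a model of training. Our error exponents $1/6$ and $1/7$ are probably not optimal. Finally, shared weights destroy the multi-affine structure of the minors, so convolutional and recurrent networks will need another argument.

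\appendix

\section{Two Analytic Lemmas}

The first lemma passes from Gaussian moments to a bound at every point. Inequality \eqref{E:harnack} in its proof is the Euclidean case of Wang's dimension-free Harnack inequality \cite{fywang}. Gaussian smoothing is also used in place of a net in the PAC-Bayesian approach to random matrices \cite{oliveira}.

\begin{lemma}\label{L:transfer}
Let $P$ be a polynomial on $\mathbb C^K$ with values in a finite-dimensional complex normed space. Suppose $P$ is homogeneous of degree $m\ge1$ and has degree at most one in each variable. Let $X^0$ be a standard Gaussian vector in $\R^K$, and let $M_q=(\E\norm{P(X^0)}^{2q})^{1/2q}$.

For each $S>0$ there is an event of probability at least $1-e^{-S}$ on which the following holds. Whenever $A,v>0$ and $q_0\ge0$ satisfy
\[
M_q\le Ae^{(q-1)v/2}\qquad\text{for all positive integers }q\ge q_0,
\]
we have, for every $\Delta\in\R^K$,
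\begin{equation}\label{E:transfer}
\log\norm{P(X^0+\Delta)}\le\log A+\frac{q_0v}2+\sqrt{vS}+2+3z,\qquad z:=\big(vm\norm{\Delta}^2\big)^{1/3}.
\end{equation}
For $\zeta\in\mathbb C$, the same bound holds for $\log\norm{P(X^0+\zeta\Delta)}$ with $3z$ replaced by $6z|\zeta|^{2/3}$.
\end{lemma}

\begin{proof}
Let $G$ be an independent standard Gaussian vector and $\rho>0$. Since $P$ is affine in each variable, a Gaussian change of measure gives
\[
P(X^0+\Delta)=\E_GP(X^0+\Delta+\rho G)
=\E_G\Big[P(X^0+\rho G)\,e^{\langle\Delta,G\rangle/\rho-\norm{\Delta}^2/2\rho^2}\Big].
\]
By H\"older's inequality,
\begin{equation}\label{E:harnack}
\norm{P(X^0+\Delta)}\le\Big(\E_G\norm{P(X^0+\rho G)}^{2q}\Big)^{1/2q}\exp\bigg[\frac{\norm{\Delta}^2}{2\rho^2(2q-1)}\bigg].
\end{equation}
The first factor on the right does not depend on $\Delta$.

Take $\rho^2=w/m$ with $w$ a positive integer. Homogeneity gives
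\[
\E\norm{P(X^0+\rho G)}^{2q}=(1+\rho^2)^{mq}M_q^{2q}\le e^{wq}M_q^{2q}.
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-S}$,
\[
\E_G\norm{P(X^0+\rho G)}^{2q}\le2^{q+w}e^{S+wq}M_q^{2q}\qquad\text{for all integers }q,w\ge1 .
\]
This is the event in the statement. On it, \eqref{E:harnack} yields, for all $\Delta$, $q$, and $w$,
\[
\log\norm{P(X^0+\Delta)}\le\log M_q+2w+\frac{Y}{2q},\qquad Y:=S+\frac{m\norm{\Delta}^2}{w}.
\]
Choose $w=\lfloor z\rfloor+1$ and $q=\lceil q_0+\sqrt{Y/v}\,\rceil$. Then $2w\le2z+2$ and
\[
\frac{(q-1)v}{2}+\frac Y{2q}\le\frac{q_0v}2+\sqrt{vY}\le\frac{q_0v}2+\sqrt{vS}+z .
\]
This proves \eqref{E:transfer}.

For the last claim we may assume $z>0$. Write the right side of \eqref{E:transfer} as $B+3z$, and let $h(\zeta)=\log\norm{P(X^0+\zeta\Delta)}$. This function is subharmonic and bounded above by a multiple of $\log(2+|\zeta|)$. For real $\zeta$, \eqref{E:transfer} gives $h(\zeta)\le B+3z|\zeta|^{2/3}$.

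On the upper half-plane, $g(\zeta)=\operatorname{Re}\,(-i\zeta)^{2/3}$ is harmonic, and $\frac12|\zeta|^{2/3}\le g(\zeta)\le|\zeta|^{2/3}$ up to the boundary. So $h-B-6zg$ is nonpositive on the real axis and tends to $-\infty$ at infinity. By the maximum principle it is nonpositive throughout. The lower half-plane is treated in the same way.
\end{proof}

The second lemma turns an upper bound on a circle into a two-sided bound inside it. We use the matrix Fej\'er--Riesz theorem \cite{dr}: a matrix trigonometric polynomial that is positive definite on a circle centered at $0$ equals $O^*O$ there, for a square matrix polynomial $O$ that is invertible on the closed disc.

\begin{lemma}\label{L:schwarz}
Let $F(\zeta)$ be a matrix polynomial and $A\ge0$. Suppose that
\[
\log\det\big(I+F(\zeta)^*F(\zeta)\big)\le\log\det\big(I+F(0)^*F(0)\big)+A\qquad\text{for }|\zeta|=2 .
\]
Then $\big|\sqrt{\nu(F(1))}-\sqrt{\nu(F(0))}\big|\le4\sqrt A$.
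\end{lemma}

\begin{proof}
Factor $I+F^*F=O^*O$ on $|\zeta|=2$ and set
\[
\Theta(\zeta)=\begin{pmatrix}I\\F(\zeta)\end{pmatrix}O(\zeta)^{-1}=\sum_{j\ge0}\Theta_j\,(\zeta/2)^j .
\]
This function is holomorphic on the closed disc, and its columns are orthonormal on the boundary. By the mean value property, the singular values $\tau_i$ of $\Theta(0)$ lie in $(0,1]$. Since $\log|\det O|$ is harmonic, the hypothesis gives
\[
\prod_i\tau_i^2=\frac{\det(I+F(0)^*F(0))}{|\det O(0)|^2}\ge e^{-A}.
\]
Hence $\sum_i(1-\tau_i^2)\le A$. Parseval's identity now shows that
\[
\sum_{j\ge1}\norm{\Theta_j}_F^2=\sum_i(1-\tau_i^2)\le A,
\]
and Cauchy--Schwarz gives $\norm{\Theta(1)-\Theta(0)}_F\le\sqrt A$.

Let $U(\zeta)$ be the isometric factor in the polar decomposition of $\Theta(\zeta)$. It is the closest matrix to $\Theta(\zeta)$, in Frobenius norm, that has orthonormal columns. We have $\norm{\Theta(0)-U(0)}_F^2=\sum_i(1-\tau_i)^2\le A$, and therefore
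\[
\norm{U(1)-U(0)}_F\le2\norm{\Theta(1)-U(0)}_F\le4\sqrt A .
\]
Finally, $UU^*$ is the orthogonal projection onto the graph of $F$. Its lower right block is $F(I+F^*F)^{-1}F^*$, which has trace $\nu(F)$. So the lower block of $U(\zeta)$ has Frobenius norm $\sqrt{\nu(F(\zeta))}$, and the triangle inequality finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{T:main}}

Write $W_\ell=\sqrt{2/n_{\ell-1}}\,X_\ell$. The initial parameter $X^0$ is then a standard Gaussian vector, and $\Delta=X-X^0$ satisfies $\norm{\Delta}^2=T$. For a deterministic sequence $D=(D_1,\ldots,D_L)$ of nonzero diagonal $0/1$ matrices, put
\[
J_D(X)=D_LW_L\cdots D_1W_1 .
\]
The quantities $r_\ell$, $r$, $a$, $\beta_d$, and $s_d$ depend only on $D$. We prove the theorem for every $J_D(X)$, which includes every $J_x$.

Changing one entry of one $X_\ell$ adds to $J_D$ a multiple of a fixed matrix of rank at most one. Every minor of $J_D$ is therefore affine in that entry. So Lemma~\ref{L:transfer} applies to $P=\wedge^kJ_D$, with $m=kL$. The operator norm of $\wedge^kJ_D$ is $\sigma_1\cdots\sigma_k$. Its squared Frobenius norm, which we call $E_k$, is the $k$th elementary symmetric function of the $\sigma_j^2$.

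\subsection{Moments at initialization}

In this subsection $J=J_D(X^0)$, and $\norm{\cdot}_q$ denotes the $L^q$ norm of a random variable. For $k\le r$ and a fixed $n_0\times k$ matrix $U$,
\begin{equation}\label{E:chi}
\det(U^TJ^TJU)\stackrel d=\det(U^TU)\prod_{\ell=1}^L\prod_{i=1}^k\frac{2}{n_{\ell-1}}\,\chi^2_{r_\ell-i+1},
\end{equation}
with independent factors (see \cite{newman,hjr}). Indeed, condition on the earlier layers and apply $D_\ell X^0_\ell$ to an orthonormal basis of the current $k$-dimensional image. The nonzero rows form an $r_\ell\times k$ standard Gaussian matrix, whose Gram determinant has law $\prod_{i}\chi^2_{r_\ell-i+1}$ by Gram--Schmidt.

For a positive integer $q$, the formula $\E(\chi_f^2)^q=\prod_{h=0}^{q-1}(f+2h)$ gives
\begin{equation}\label{E:chimom}
q/e\le\norm{\chi_f^2}_q\le f+q-1 .
\end{equation}
If $4q\le f$, we also have
\begin{equation}\label{E:chineg}
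\E(\chi^2_f/f)^{-q}=\prod_{h=1}^q(1-2h/f)^{-1}\le e^{4q^2/f}.
\end{equation}

By Cauchy--Binet, $E_j$ is the sum of $\det(U^TJ^TJU)$ over the $\binom{n_0}{j}$ matrices $U$ formed from $j$ columns of the identity. Consequently,
\[
\mu_j:=\E E_j=\frac{\lambda_1\cdots\lambda_j}{j!},\qquad
\lambda_i:=is_i^2=(n_0-i+1)\prod_{\ell=1}^L\frac{2(r_\ell-i+1)}{n_{\ell-1}} .
\]
The sequence $\lambda_i$ is decreasing.

\begin{lemma}\label{L:moments}
Let $q\ge1$ be an integer, $1\le k,d\le r$, and $0\le j\le r$.
\begin{enumerate}
\item[(i)] $\norm{(\sigma_1\cdots\sigma_k)^2}_q\le\big(e(1+n_0/q)\,a^2\big)^k\exp\big[k\beta(q-1)-\beta k(k-1)/2\big]$.
\item[(ii)] $\norm{E_j}_q\le\bar\mu_j\,e^{(q-1)j\beta_d}$, where $\bar\mu_j=\frac{d!}{j!}\,\mu_d\,\lambda_d^{\,j-d}$.
\item[(iii)] If $64\beta_dN\le d$, then $E_d\ge\mu_d\exp\big(-19\sqrt{d\beta_dN}\big)$ with probability at least $1-e^{-3N}$.
\end{enumerate}
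\end{lemma}

\begin{proof}
(i) As in \cite{hp}, we compare the top singular directions with a random frame. Let $U$ be an independent $n_0\times k$ standard Gaussian matrix, and let the columns of $Q$ be the top $k$ right singular vectors of $J$. Then
\[
\det(U^TJ^TJU)\ge(\sigma_1\cdots\sigma_k)^2\det(Q^TU)^2 .
\]
The last factor is independent of $J$ and has law $\prod_{i=1}^k\chi_i^2$. Also, $\det(U^TU)$ has law $\prod_{i=1}^k\chi^2_{n_0-i+1}$. Taking $L^q$ norms and using \eqref{E:chi} and \eqref{E:chimom}, we obtain
\[
(q/e)^k\norm{(\sigma_1\cdots\sigma_k)^2}_q\le(n_0+q)^k\prod_{\ell=1}^L\prod_{i=1}^k\frac{2(r_\ell+q-i)}{n_{\ell-1}} .
\]
Now use $r_\ell+q-i\le r_\ell\,e^{(q-i)/r_\ell}$ and $a^2=\prod_\ell2r_\ell/n_{\ell-1}$.

(ii) Minkowski's inequality, \eqref{E:chi}, and \eqref{E:chimom} give
\[
\norm{E_j}_q\le\frac1{j!}\prod_{i=1}^j\bigg[(n_0-i+1)\prod_{\ell=1}^L\frac{2(r_\ell-i+q)}{n_{\ell-1}}\bigg]
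\le\frac{e^{(q-1)j\beta_d}}{j!}\prod_{i=1}^j\lambda_{\min\{i,d\}} .
\]
The last product equals $\lambda_1\cdots\lambda_d\,\lambda_d^{\,j-d}$ when $j\ge d$. When $j<d$ it is at most this value, because the $\lambda_i$ decrease.

(iii) Since $d\le N$, the hypothesis implies $y:=\sqrt{N/(d\beta_d)}\ge1$. Take $q=\lceil y\rceil\le2y$. Then $q\beta_d\le2\sqrt{N\beta_d/d}\le1/4$, so $4q\le r_\ell-d+1$ for every $\ell$. The ratio $E_d/\mu_d$ is an average of variables of the form \eqref{E:chi}, each divided by its mean. By convexity and \eqref{E:chineg},
\[
\E(E_d/\mu_d)^{-q}\le e^{4q^2d\beta_d}\le e^{16N}.
\]
Thus $E_d/\mu_d\ge e^{-19N/q}$ except with probability $e^{-3N}$. Finally, $N/q\le\sqrt{d\beta_dN}$.
\end{proof}

\subsection{The good event and part (a)}

There are at most $N2^N$ pairs $(D,k)$ with $1\le k\le r$. For each pair we require the event of Lemma~\ref{L:transfer} for $\wedge^kJ_D$ with $S=3N$, in both the operator and Frobenius norms. We also require the event of Lemma~\ref{L:moments}(iii) with $d=k$, whenever its hypothesis holds. The total failure probability is at most $3N2^Ne^{-3N}\le e^{-N}$. From now on we fix $X^0$ in the intersection of these events, and $D$ and $\Delta$ are arbitrary.

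By Lemma~\ref{L:moments}(i), we may apply \eqref{E:transfer} in the operator norm with
\[
v=k\beta,\qquad q_0=1/\beta,\qquad A=\big(e(1+n_0\beta)\big)^{k/2}a^ke^{-\beta k(k-1)/4}.
\]
The result is
\[
\log(\sigma_1\cdots\sigma_k)\le k\log\big(a\sqrt{1+n_0\beta}\big)+k+2-\frac{\beta k(k-1)}4+\sqrt{3k\beta N}+3(k^2\beta LT)^{1/3}.
\]
Dividing by $k$ proves (a).

\subsection{Part (b)}

Put $\varepsilon=(\kappa_d/d)^{1/3}$. By the choice of $C$ we may assume $\varepsilon\le1/28$. Since $\kappa_d\ge1$, we have $\varepsilon d\ge d^{2/3}\ge1$. Write $E_j(\zeta)$ for the value of $E_j$ at $X^0+\zeta\Delta$.

Apply Lemma~\ref{L:transfer} in the Frobenius norm with $A^2=\bar\mu_j$, $v=j\beta_d$, and $q_0=0$, as Lemma~\ref{L:moments}(ii) permits. For $|\zeta|\le2$ and $1\le j\le r$ this gives
\begin{equation}\label{E:Ej}
\log E_j(\zeta)\le\log\bar\mu_j+4\sqrt{j\kappa_d}+4+20\,j^{2/3}\kappa_d^{1/3}\le\log\bar\mu_j+28\,\varepsilon(d+j).
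\end{equation}
The final bound also holds for $j=0$, since $E_0=1\le\bar\mu_0$. For $j>r$ we have $E_j(\zeta)=0$.

Let $F(\zeta)=J_D(X^0+\zeta\Delta)/s_d$ and $Z=\mu_ds_d^{-2d}$. For real $\theta$ define
\[
\Phi(\zeta,\theta)=\log\det\big(I+e^\theta F(\zeta)^*F(\zeta)\big)=\log\sum_{j\ge0}E_j(\zeta)\,s_d^{-2j}e^{j\theta}.
\]
Since $\lambda_d=ds_d^2$, we have
\[
\bar\mu_js_d^{-2j}=Z\,\frac{d!}{d^d}\,\frac{d^j}{j!}.
\]
Moreover, $d!/d^d\le e\sqrt d\,e^{-d}\le e^{\varepsilon d-d}$. Summing \eqref{E:Ej} over $j$ therefore gives, for $|\zeta|\le2$ and $|\theta|\le1$,
\begin{equation}\label{E:up}
\Phi(\zeta,\theta)\le\log Z+29\varepsilon d+d\big(e^{\theta+28\varepsilon}-1\big)\le\log Z+d\theta+Cd(\theta^2+\varepsilon).
\end{equation}

For a lower bound, keep only the term $j=d$. Lemma~\ref{L:moments}(iii) applies because $\beta_dN\le\varepsilon^3d\le d/64$, and it yields
\begin{equation}\label{E:down}
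\Phi(0,0)\ge\log Z-19\varepsilon d .
\end{equation}

The function $\theta\mapsto\Phi(0,\theta)$ is convex, and its derivative at $0$ is $\nu(F(0))$. Comparing this derivative with the difference quotients at $\theta=\pm\sqrt\varepsilon$, and using \eqref{E:up} and \eqref{E:down}, we find
\[
|\nu(F(0))-d|\le C\sqrt\varepsilon\,d .
\]
The same two inequalities show that $\Phi(\zeta,0)\le\Phi(0,0)+C\varepsilon d$ for $|\zeta|=2$. By Lemma~\ref{L:schwarz},
\[
\big|\sqrt{\nu(F(1))}-\sqrt{\nu(F(0))}\big|\le C\sqrt{\varepsilon d}.
\]
Together these give $|\nu(F(1))-d|\le C\sqrt\varepsilon\,d$, which is (b).

\subsection{Part (c)}

Put $\omega=\beta+1/n_0$, $k=\lceil\kappa\rceil$, and $d=\lceil\eta/\omega\rceil$. Since $\eta/\omega=\kappa\eta^{-6}\ge1$, we have
\[
d\omega\le2\eta,\qquad k\le2\kappa\le2\eta^6d .
\]
Because $\omega\ge1/r$, for small $\eta$ it follows that $k\le d\le r/2$. Hence $\kappa_d\le2\kappa\le2\eta^6d$. Part (b) and formula \eqref{E:sd} give
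\[
\nu(J_D/s_d)=d\,(1+O(\eta)),\qquad ds_d^2=n_0a^2(1+O(\eta)).
\]
As $k\ge\kappa$, part (a) gives $\sigma_k^2\le Cn_0\omega a^2\le C\eta s_d^2$. The top $k$ singular values contribute at most $k$ to $\nu(J_D/s_d)$. Therefore
\begin{equation}\label{E:sum}
\sum_{j>k}\sigma_j^2=(1+O(\eta))\,s_d^2\sum_{j>k}\frac{\sigma_j^2}{s_d^2+\sigma_j^2}=(1+O(\eta))\,n_0a^2 .
\end{equation}

The subspace $V_x$ has dimension $n_0-k=n_0(1+O(\eta))$, so $\E_u\norm{J_Du}^2=a^2(1+O(\eta))$. The fourth moments of a uniform unit vector give
\[
\operatorname{Var}_u\norm{J_Du}^2\le\frac{2}{(n_0-k)^2}\sum_{j>k}\sigma_j^4\le C\omega a^4\le C\eta^7a^4 .
\]
Here we used \eqref{E:sum}, the bound on $\sigma_k^2$, and $\kappa\ge1$. Since $|t-1|\le|t^2-1|$ for $t\ge0$, part (c) follows. \hfill$\square$

\section{Proofs of Theorem \ref{T:sharp} and Corollary \ref{C:log}}

All limits below are in probability. For a matrix $V$ of full column rank, $V^+=(V^TV)^{-1}V^T$.

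\begin{lemma}\label{L:gram}
Fix $B$ and $k$, and let $m\to\infty$. Let $A_1,\ldots,A_B$ be independent $m\times m$ matrices with independent centered Gaussian entries of variance $1/m$. Let $V_0$ be a fixed $m\times k$ matrix with orthonormal columns. Set
\[
V_\ell=A_\ell V_{\ell-1},\qquad Y_{i,\ell}=A_{i+1}^T\cdots A_\ell^TV_\ell\qquad(0\le i\le\ell\le B).
\]
Then $V_\ell^TV_\ell\to I$ and $Y_{i,\ell}^TY_{i,B}\to(\ell-i+1)I$.
\end{lemma}

\begin{proof}
The first claim is the law of large numbers. We show that $Y_{i,\ell}^TY_{i,\ell'}\to(\ell-i+1)I$ for all $i\le\ell\le\ell'$, by downward induction on $i$. The identity $V_i^TY_{i,\ell'}=V_{\ell'}^TV_{\ell'}$ settles the case $i=\ell$.

Given $V_0,\ldots,V_B$, we may write $A_i=V_iV_{i-1}^++\tilde A_i\Pi_{i-1}$. Here the $\tilde A_i$ are fresh independent copies of $A_i$, and $\Pi_{i-1}$ projects onto the orthogonal complement of the columns of $V_{i-1}$. Thus
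\[
Y_{i-1,\ell}=(V_{i-1}^+)^TV_\ell^TV_\ell+\Pi_{i-1}\tilde A_i^TY_{i,\ell},
\]
and the two summands lie in orthogonal subspaces. The first summands contribute $I+o(1)$ to $Y_{i-1,\ell}^TY_{i-1,\ell'}$. The matrix $\tilde A_i$ is independent of $Y_{i,\ell}$, $Y_{i,\ell'}$, and $\Pi_{i-1}$, and $\Pi_{i-1}$ has rank $m-k$. By the law of large numbers, the second summands contribute $Y_{i,\ell}^TY_{i,\ell'}+o(1)$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
For any weights, any sequence of gates can be realized on the whole unit ball: choose biases of large absolute value and the appropriate sign, one layer at a time. It therefore suffices to choose gates and weights.

\emph{The first half of the network.} Let $H=\lfloor L/2\rfloor$. In layers $1,\ldots,H$, keep the initial weights and activate the first $m=n/2$ neurons. On the first $m$ coordinates, these layers act as a product $A_H\cdots A_1$ of the kind in Lemma~\ref{L:gram}. Its transpose maps $V_H$ to $Y_{0,H}$, so its $k$th singular value is at least $\sqrt{H+1}-o(1)$. With high probability, then, some $k$-dimensional subspace is stretched by at least $\sqrt{L/2}$ in every direction. Its image is independent of the later layers.

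We give two ways to stretch this image in the remaining $L-H\ge L/2$ layers. Taking the better one proves the theorem.

\emph{Changing the gates.} Let $V$ be an orthonormal basis of the image that enters layer $\ell$. Conditionally on the earlier layers, the rows $g_1,\ldots,g_n$ of $\sqrt{n/2}\,W_\ell^0V$ are independent standard Gaussian vectors in $\R^k$. Activate neuron $i$ when $\norm{g_i}^2$ exceeds the median $m_k$ of $\chi_k^2$. Then $p_\ell\to1/2$, and by rotational symmetry,
\[
(D_\ell W_\ell^0V)^T(D_\ell W_\ell^0V)=\frac2n\sum_{i\text{ active}}g_ig_i^T\to(1+\delta_k)I,\qquad
\delta_k=\frac{\E|\chi_k^2-m_k|}{k}.
\]
Let $\xi$ be the difference of two independent $\chi_k^2$ variables. Since $\E\xi^2=4k$ and $\E\xi^4\le Ck^2$, H\"older's inequality gives $\E|\xi|\ge c\sqrt k$. Hence $\delta_k\ge\E|\xi|/(2k)\ge c/\sqrt k$. Repeating this in each remaining layer stretches every direction of the image by at least $e^{cL/\sqrt k}$, with no change to the weights.

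\emph{Changing the weights.} Now activate the first $m$ neurons in every layer. Consider a block of $B$ layers in the notation of Lemma~\ref{L:gram}, where $V_0$ is an orthonormal basis of the incoming image. Put $\alpha=4/(B(B+1))$ and
\[
V_0'=V_0,\qquad V_\ell'=A_\ell V_{\ell-1}'+\alpha Y_{\ell,B}.
\]
Unrolling the recursion and applying the lemma,
\[
V_\ell^TV_\ell'=V_\ell^TV_\ell+\alpha\sum_{i=1}^\ell Y_{i,\ell}^TY_{i,B}\to\Big(1+\alpha\frac{\ell(\ell+1)}2\Big)I .
\]
So the smallest singular value of $V'_\ell$ is at least $1-o(1)$ for every $\ell$, and at least $3-o(1)$ for $\ell=B$.

Replace $A_\ell$ by $A_\ell+\alpha Y_{\ell,B}(V_{\ell-1}')^+$. The modified block maps $V_0$ to $V_B'$, so with high probability it stretches every direction of the image by at least $e$. The total squared Frobenius norm of the changes is at most
\[
\alpha^2k\sum_{\ell=1}^B(B-\ell+1)+o(1)=\frac{8k}{B(B+1)}+o(1).
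\]

Let $y=(L^2R^2/k)^{1/3}\le L$ and $s=\lfloor y/6\rfloor$. If $s\ge1$, apply this construction successively to $s$ blocks of length $B=\lfloor(L-H)/s\rfloor\ge L/(4s)$, conditioning on the earlier layers each time. The total cost is at most $128ks^3/L^2+o(1)$, which is below $R^2$ with high probability. Each unused layer changes lengths in the image by a factor $1+o(1)$. Whether or not $s\ge1$, the total stretch is at least $(1-o(1))e^s\ge ce^{y/6}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:log}]
Constants may depend on $p$ here. Decompose a uniform unit vector as $u=u'+u''$, with $u'\in V_x$ and $u''\perp V_x$. Then $\E\norm{u''}^2=\lceil\kappa\rceil/n\le C(\log n)^3/n$. If $c$ is small enough, \eqref{E:stretch} gives $\sigma_1\le Cn^{1/4}a$. Hence $\E\norm{J_xu''}=o(a)$. The direction of $u'$ is uniform in $V_x$ and independent of $\norm{u'}$, and $\E\norm{u'}\to1$. Thm.~\ref{T:main}(c) now gives the first claim.

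For the second claim, use the gate construction above with $k=1$ in every layer. By Chebyshev's inequality, except with conditional probability $O(n^{-1/2})$, a layer has $|2p_\ell-1|\le n^{-1/4}$ and multiplies the squared length of the chosen vector by at least $1+\delta_1/2$. For $L=\lceil C\log n\rceil$ with $C$ large, we conclude that with high probability $a=1+o(1)$ and $\sigma_1\ge n$. Then $\E_u\norm{J_xu}\ge c\,\sigma_1/\sqrt n\to\infty$.
\end{proof}

\end{document}
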